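\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{center}
{\LARGE\bf Separating Perturbation of Symmetry from Marginal Transformation in Multivariate Skewed Distributions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} Skewed distributions can be built by perturbing a normal density or by transforming the margins, and the skew-normal-Tukey-$h$ distribution does both. In one dimension each device can imitate the other. We prove that in higher dimensions they can be told apart, even when both are nonparametric. Multiply a normal density on $\R^p$ by an unknown positive $C^1$ function of $k$ linear indices, and pass each coordinate through an unknown increasing map. Among models in which no coordinate is a linear combination of the indices, the observed law determines the latent law and all $p$ maps, up to marginal location and scale. The number of indices may be as large as $p-1$, which is optimal. The result applies to the copulas of skew-normal, extended skew-normal and unified skew-normal distributions and of normal mean mixtures. Under an explicit rigidity condition, we also give a rank-based estimator that selects $k$ consistently and recovers the index space at the rate $n^{-1/2}$. It requires only ridge regression and one eigendecomposition.

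\section{Introduction}

Much of the work on non-normal multivariate models starts from a normal vector and modifies it in one of two ways:
\begin{enumerate}
\item {\bf Perturbation.} The density is multiplied by a function of a few linear combinations of the coordinates, often to describe hidden selection. This gives the skew-normal distribution (Azzalini and Dalla Valle, 1996), the unified skew-normal distribution (Arellano-Valle and Azzalini, 2006) and many generalized skew-normal distributions (Genton and Loperfido, 2005).
\item {\bf Transformation.} Each coordinate is passed through an increasing map, such as Tukey's $g$-and-$h$ map (Field and Genton, 2006) or the sinh-arcsinh map (Jones and Pewsey, 2009). Leaving the maps unspecified gives the normal copula model (Klaassen and Wellner, 1997; Liu et al., 2009).
\end{enumerate}

Mondal and Genton (2023) combined the two. They applied Tukey-$h$ maps to a skew-normal vector, so that each margin has its own tail weight, and they suggested doing the same with extended and unified skew-normal vectors. Their estimation method first recovers the skewness and the transformation from each univariate margin. That step rests entirely on the assumed formulas, because any continuous univariate law is a transformation of any other. The overlap between the two constructions is well known (Ferreira and Steel, 2006; Ley and Paindaveine, 2010; Jones, 2015). It raises a basic question about the combined model. Is the division between perturbation and transformation a property of the distribution, or only of the parametric forms chosen? In applied terms, can hidden selection be recovered when the scales of measurement are unknown?

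Earlier answers fix one of the two ingredients or add other structure. Work on skew copulas leaves the margins free but takes a parametric latent law (Smith et al., 2012; Wei et al., 2019). Non-Gaussian component analysis leaves the perturbation free but requires the true scale (Blanchard et al., 2006; Theis et al., 2011). The closest identifiability results that we know concern post-nonlinear mixtures. They assume mutually independent sources (Taleb and Jutten, 1999; Achard and Jutten, 2005), a noiseless low-rank signal (Lyu and Fu, 2022), or a bivariate cause-and-effect model (Zhang and Hyv\"arinen, 2009). Transformation regression identifies the scale of one designated response (Horowitz, 1996). None of these covers an arbitrary perturbation together with an arbitrary covariance matrix and unknown maps on all coordinates.

In this article we show that the division is a property of the distribution. It is enough that the perturbation leaves a single direction untouched and that this direction involves every coordinate. No moment condition is needed, and the transformations need not be continuous. We determine exactly which untouched directions survive a given transformation. It follows that the latent scale is the unique one on which the fewest indices are needed. The proof rests on an equation that is linear in the reciprocal slopes of the maps, and this leads to an estimator that avoids both density estimation and nonconvex optimization.

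Section 2 defines the model. Section 3 proves the identifiability theorems and shows that they are sharp. Section 4 treats estimation, and Section 5 discusses limitations and open problems.

\section{Multivariate Transformed Perturbed-Normal Distribution}

Throughout, latent vectors have a positive $C^1$ density on $\R^p$. We write $q$ for the density of $X$, $\ell=\log q$, and $F_j$ for the distribution function of $X_j$. A tilde marks the same objects for a second vector $\tilde X$. A function is \emph{additive} if it is a sum of functions of single coordinates.

\subsection{Perturbed-Normal Distribution}

We call $X$ \emph{perturbed-normal with $k$ indices} if
\begin{equation}\label{eq:pn}
q(x)=\phi_p(x;\xi,\Omega)\,\pi(Bx),\qquad x\in\R^p,
\end{equation}
where $\phi_p(\cdot\,;\xi,\Omega)$ is a nonsingular normal density, $B$ is a $k\times p$ matrix of rank $k$, and $\pi$ is a positive $C^1$ function. The following families have this form.
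\begin{itemize}
\item The skew-normal law $\mathcal{SN}_p(\xi,\Psi,\eta)$ is the law of $\xi+U\eta+W$, with $U$ half-normal and $W\sim\mathcal N_p(0,\Psi)$ independent. For $\eta\ne0$ it has the single index $\eta^\top\Psi^{-1}x$, and $\pi(s)$ is proportional to $\Phi$ evaluated at an affine function of $s$. The extended skew-normal law has the same form.
\item A unified skew-normal law with $m$ latent selection variables has at most $m$ indices.
\item A mean mixture $\xi+\Lambda U+W$, where $\Lambda$ has rank $k$ and $U\in\R^k$ has any distribution, has $B=\Lambda^\top\Psi^{-1}$ and a real-analytic $\pi$.
\end{itemize}

The representation \eqref{eq:pn} is not unique, so we work with an intrinsic object. It is the normal subspace of non-Gaussian component analysis.

\begin{definition}[Gaussian direction]
A vector $v\in\R^p$ is a Gaussian direction of $X$ if the derivative of $\ell$ along $v$ is affine:
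\[
\partial_v\ell(x)=-w^\top x-w_0,\qquad x\in\R^p .
\]
We call $w=w(v)$ the dual vector of $v$. The Gaussian directions form a linear space $\G(X)$, and we put $k(X)=p-\dim\G(X)$. We call $X$ \emph{proper} if $\G(X)$ contains a vector with no zero entry.
\end{definition}

Integrating the definition along a line gives
\begin{equation}\label{eq:shift}
\ell(x+tv)=\ell(x)-t(w^\top x+w_0)-\tfrac12t^2\,w^\top v,
\qquad
\nabla\ell(x+tv)=\nabla\ell(x)-tw .
\end{equation}

\begin{proposition}\label{prop:basic}
(a) If $0\ne v\in\G(X)$, then $w^\top v>0$ and $X=X^\circ+vN$, where $N$ is a nondegenerate normal variable independent of $X^\circ$. In particular, if $v_j\ne0$, then $F_j$ is real-analytic with positive derivative.

(b) The smallest number of indices in a representation \eqref{eq:pn} is $k(X)$.

(c) If \eqref{eq:pn} holds and no coordinate $x_j$ is a linear combination of the entries of $Bx$, then $X$ is proper.
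\end{proposition}

\begin{proof}
(a) The density is integrable along almost every line parallel to $v$, so \eqref{eq:shift} forces $w^\top v>0$. Put $N=(w^\top X+w_0)/w^\top v$. By \eqref{eq:shift}, the density factorizes in the coordinates $(X-vN,N)$, with a normal factor for $N$. If $v_j\neq0$, the law of $X_j$ is therefore a convolution with a normal law.

(b) Under \eqref{eq:pn} we have $\ker B\subset\G(X)$, so $k\ge k(X)$. Conversely, computing $\ell(x+v+v')$ in two orders shows that the form $w(v)^\top v'$ is symmetric on $\G(X)$. It is positive definite by (a). Take a basis $v^{(i)}$ that is orthonormal for this form, and put $N_i(x)=-\partial_{v^{(i)}}\ell(x)$. Then $\ell+\frac12\sum_iN_i^2$ is constant along $\G(X)$. It is thus a function of $Bx$, where $\ker B=\G(X)$. The quadratic part of $\sum_iN_i(x)^2+|Bx|^2$ is positive definite, which gives \eqref{eq:pn}.

(c) The space $\ker B$ lies in no coordinate hyperplane, so it is not contained in their union.
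\end{proof}

For each $k\le p-1$, the condition in (c) holds for almost every $B$. For $k=1$ it says that the index involves at least two coordinates.

\subsection{Transformed Perturbed-Normal Distribution}

\begin{definition}[$\mathcal{TPN}$ distribution]
A random vector $Y$ has a transformed perturbed-normal ($\mathcal{TPN}$) distribution if
\[
Y=T(X)=\{T_1(X_1),\ldots,T_p(X_p)\}^\top,
\]
where $X$ satisfies \eqref{eq:pn} and each $T_j:\R\to\R$ is strictly increasing.
\end{definition}

The skew-normal-Tukey-$h$ distribution is the case $X\sim\mathcal{SN}_p(0,\bar\Psi,\eta)$, with $\bar\Psi$ a correlation matrix, and $T_j(x)=\xi_j+\omega_{jj}x\exp(h_jx^2/2)$.

Suppose that $T(X)$ and $\tilde T(\tilde X)$ have the same law. Then $X$ and $\tilde X$ have the same copula. Comparing quantile functions gives
\begin{equation}\label{eq:f}
\tilde X\overset{d}{=}f(X),\qquad f_j=\tilde F_j^{-1}\circ F_j,\qquad T_j=\tilde T_j\circ f_j\ \text{ outside a countable set}.
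\end{equation}
An affine $f_j$ only changes the location and scale of a latent coordinate, which can never be identified. Identifiability therefore means that every $f_j$ is affine.

\section{Identifiability of the $\mathcal{TPN}$ Distribution}

\subsection{Gaussian Directions Under Transformation}

The next theorem is the core of the article.

\begin{theorem}\label{thm:main}
Let $X$ and $\tilde X=f(X)$ have positive $C^1$ densities on $\R^p$, where $f$ acts on each coordinate by a strictly increasing map $f_j$. Let $v\in\G(X)$ and $\tilde v\in\G(\tilde X)$ have dual vectors $w$ and $\tilde w$. Then $f_j$ is affine whenever one of
\[
v_j\tilde v_j,\qquad v_j\tilde w_j,\qquad w_j\tilde v_j
\]
is nonzero.
\end{theorem}

\begin{proof}
\emph{Step 1: the basic equation.} The map $f_j=\tilde F_j^{-1}\circ F_j$ is a homeomorphism of $\R$. Both marginal laws are equivalent to Lebesgue measure, so $f_j$ is locally absolutely continuous, and
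\[
q(x)=\tilde q\{f(x)\}\prod_jf_j'(x_j)\quad\text{almost everywhere}.
\]
Fixing all coordinates but one shows that $f_j'$ has a positive continuous version. The same identity then shows that $f_j'$ is $C^1$. Let
\[
J=\{j:v_j\tilde v_j\ne0\}.
\]
For $j\in J$, the map $f_j$ is real-analytic by Proposition \ref{prop:basic}(a).

Put $a_j=\tilde v_j/f_j'$. Differentiating $\ell=\tilde\ell\circ f+\sum_j\log f_j'$ and using $a_j'=-a_jf_j''/f_j'$ gives
\begin{equation}\label{eq:basic}
\sum_j\big\{a_j(x_j)\,\partial_j\ell(x)+a_j'(x_j)+\tilde w_jf_j(x_j)\big\}=-\tilde w_0 .
\end{equation}
Replace $x$ by $x+tv$ and use \eqref{eq:shift}. For all $x$ and $t$,
\begin{equation}\label{eq:line}
\sum_j\big[a_j(x_j+tv_j)\{\partial_j\ell(x)-tw_j\}+a_j'(x_j+tv_j)+\tilde w_jf_j(x_j+tv_j)\big]=-\tilde w_0 .
\end{equation}
The unknown density now enters only through coefficients that do not depend on $t$.

\emph{Step 2: if $j\in J$ and $f_j$ is not affine, then $w_j=\tilde w_j=0$.} Take $j=1$, write $x=(x_1,x')$, and define
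\[
\beta(x)=\partial_1\ell(x)+\frac{w_1}{v_1}x_1,\qquad
G(u)=a_1'(u)+\tilde w_1f_1(u)-\frac{w_1}{v_1}\,u\,a_1(u).
\]
Let $\mathcal L(x')$ be the space of functions of $t$ spanned by the constants and, for $l\ne1$, by
\[
a_l(x_l+tv_l)\quad\text{and}\quad a_l'(x_l+tv_l)+\tilde w_lf_l(x_l+tv_l)-tw_l\,a_l(x_l+tv_l).
\]
This space is finite-dimensional and does not depend on $x_1$. Equation \eqref{eq:line} says that
\begin{equation}\label{eq:span}
\beta(x_1,x')\,a_1(x_1+v_1\,\cdot)+G(x_1+v_1\,\cdot)\in\mathcal L(x').
\end{equation}

Suppose first that $\beta$ does not depend on $x'$. Then $\ell(x)=\ell_1(x_1)+\ell_2(x')$, so $X_1$ is independent of the other coordinates. Since $v_1\ne0$ and $\partial_v\ell$ is affine, $\ell_1'$ is affine and $X_1$ is normal. The variable $\tilde X_1$ is also independent of the other coordinates of $\tilde X$, and $\tilde v_1\ne0$, so it too is normal. Then $f_1$ is affine, contrary to assumption.

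Hence there are $x'$ and $x''$ such that $\beta(x_1,x')\ne\beta(x_1,x'')$ for all $x_1$ in some open interval. Subtract the two instances of \eqref{eq:span}. For $x_1$ in this interval, $a_1(x_1+v_1\,\cdot)$ lies in $\mathcal L=\mathcal L(x')+\mathcal L(x'')$, and then so does $G(x_1+v_1\,\cdot)$.

We now use the classical argument of Levi-Civita (1913). A finite-dimensional space of functions is closed under pointwise limits, so $\mathcal L$ contains all derivatives in $x_1$ of these translates. Therefore $a_1$ and $G$ satisfy nontrivial linear differential equations with constant coefficients on $\R$. They are exponential polynomials, and by the definition of $G$ so is $\tilde w_1f_1$.

If $\tilde w_1\ne0$, then $f_1'$ and $1/f_1'=a_1/\tilde v_1$ are both exponential polynomials. So $f_1'$ extends to an entire function of exponential type without zeros. By Hadamard's factorization theorem, $f_1'(u)=\exp(\kappa u+\kappa_0)$, and $\kappa$ is real because $f_1'>0$ on $\R$. Since $f_1$ maps onto $\R$, we get $\kappa=0$, and $f_1$ is affine. This contradiction proves that $\tilde w_1=0$. Exchanging $X$ and $\tilde X$ gives $w_1=0$.

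\emph{Step 3: $f_j$ is affine for every $j\in J$.} Let $K$ be the set of $j\in J$ for which this fails, and suppose that $K\neq\emptyset$. Consider the two flows
\[
S_t(x)=x+tv,\qquad \tilde S_s(x)=f^{-1}\{f(x)+s\tilde v\}.
\]
Both act on each coordinate separately, by increasing diffeomorphisms. For any such map $\Gamma$, put $R_\Gamma(x)=q\{\Gamma(x)\}\det D\Gamma(x)/q(x)$. Then $R_{\Gamma\circ\Gamma'}=(R_\Gamma\circ\Gamma')R_{\Gamma'}$, and by \eqref{eq:shift},
\begin{align*}
\log R_{S_t}(x)&=-t(w^\top x+w_0)-\tfrac12t^2\,w^\top v,\\
\log R_{\tilde S_s}(x)&=-s\{\tilde w^\top f(x)+\tilde w_0\}-\tfrac12s^2\,\tilde w^\top\tilde v .
\end{align*}
By Step 2, neither function depends on $x_K=(x_j)_{j\in K}$. The same is therefore true of $R_\Gamma$ for the commutator
\[
\Gamma=S_{-t}\circ\tilde S_{-s}\circ S_t\circ\tilde S_s .
\]
On a coordinate $j\notin K$, either one flow is the identity or both are translations. Thus $\Gamma$ moves only $x_K$.

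Integrate $q\{\Gamma(x)\}\det D\Gamma(x)=R_\Gamma(x)q(x)$ over $x_K$. The left side gives the marginal density of the remaining coordinates, and the right side gives that density times $R_\Gamma$. Hence $R_\Gamma=1$, and $\Gamma$ preserves the law of $X$. Each component $\Gamma_j$ is increasing, so $F_j\circ\Gamma_j=F_j$ and $\Gamma_j$ is the identity. The two flows therefore commute. Differentiating $\tilde S_s\circ S_t=S_t\circ\tilde S_s$ at $s=0$ gives $a_j(x_j+tv_j)=a_j(x_j)$. For $j\in K$ this makes $f_j'$ constant, a contradiction.

\emph{Step 4: the other two products.} For every $j$, either $v_j=0$ or $a_j$ is constant. Subtract \eqref{eq:basic} from \eqref{eq:line}, divide by $t$, and let $t\to0$:
\[
\sum_j\left\{v_j\tilde w_j\,f_j'(x_j)-\frac{w_j\tilde v_j}{f_j'(x_j)}\right\}=0 .
\]
The coordinates vary independently, so each summand is constant. For $j\notin J$, at most one of $v_j\tilde w_j$ and $w_j\tilde v_j$ is nonzero. If one of them is, then $f_j'$ is constant.
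\end{proof}

\subsection{Separation of Perturbation and Transformation}

Theorem \ref{thm:main} determines the effect of a marginal transformation on a proper law. The transformation creates no Gaussian direction, and it destroys exactly those that meet a coordinate where it is not affine.

\begin{theorem}\label{thm:sep}
Suppose that $T(X)\overset d=\tilde T(\tilde X)$ and that $X$ is proper. With $f$ as in \eqref{eq:f}, let $K$ be the set of $j$ for which $f_j$ is not affine. Let $D$ be diagonal, with $D_{jj}=f_j'$ for $j\notin K$ and $D_{jj}=1$ for $j\in K$. Then
\begin{equation}\label{eq:G}
\G(\tilde X)=\{Dv:\ v\in\G(X),\ v_j=w_j(v)=0\text{ for all }j\in K\}.
\end{equation}
In particular, if $\tilde X$ is proper, or if $k(\tilde X)\le k(X)$, then every $f_j$ is affine.
\end{theorem}

\begin{proof}
Let $\tilde v\in\G(\tilde X)$. Apply Theorem \ref{thm:main} with a Gaussian direction of $X$ that has no zero entry. This gives $\tilde v_j=\tilde w_j=0$ for $j\in K$. In \eqref{eq:basic}, the vector $a=D^{-1}\tilde v$ is then constant, and $\partial_a\ell$ is an affine function that does not involve $x_K$. So $\tilde v$ belongs to the right side of \eqref{eq:G}.

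Conversely, let $v\in\G(X)$ have $v_j=w_j=0$ on $K$. The chain rule gives $(\partial_{Dv}\tilde\ell)\{f(x)\}=\partial_v\ell(x)$. This is affine in the coordinates outside $K$, and hence affine in $f(x)$. So $Dv\in\G(\tilde X)$.

If $K\ne\emptyset$, then \eqref{eq:G} shows that $\G(\tilde X)$ lies in a coordinate hyperplane and has smaller dimension than $\G(X)$.
\end{proof}

Thus a proper perturbed-normal law is determined by its copula, up to marginal location and scale, within the whole nonparametric class of such laws. The number of indices need not be known. The transformations are then determined by \eqref{eq:f}. Taking $\tilde X$ normal shows that no choice of marginal scales can remove a proper non-normal perturbation.

For proper unified skew-normal laws, unknown transformations add only marginal location and scale to the ambiguities of parameterization described by Wang et al.\ (2023).

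\subsection{Perturbations With One Index}

With one index, the assumption that $X$ is proper can be replaced by a condition on the observed law.

\begin{theorem}\label{thm:one}
Let $p\ge2$ and $Y=T(X)\overset d=\tilde T(\tilde X)$, where $k(X)\le1$ and $k(\tilde X)\le1$. If no coordinate of $Y$ is independent of all the others, then every $f_j$ is affine.
\end{theorem}

\begin{proof}
The condition on $Y$ depends only on the copula, so it holds for $X$ and $\tilde X$ as well.

Suppose that $X$ is normal with precision matrix $P$ and that some $f_j$ is not affine. By \eqref{eq:G}, $D^{-1}\G(\tilde X)$ lies in $\{v:v_j=(Pv)_j=0\}$. This space has codimension two because row $j$ of $P$ has a nonzero off-diagonal entry. That contradicts $k(\tilde X)\le1$. If $X$ is proper and $k(X)=1$, Theorem \ref{thm:sep} applies directly. The same arguments apply with $X$ and $\tilde X$ exchanged.

In the remaining case, $\G(X)=\{v:v_i=0\}$ and $\G(\tilde X)=\{v:v_l=0\}$ for some $i$ and $l$. Some $v\in\G(X)$ has $w_i(v)\ne0$. Otherwise $\partial_m\ell$ would not depend on $x_i$ for any $m\ne i$, and $X_i$ would be independent of the other coordinates. Likewise some $\tilde v\in\G(\tilde X)$ has $\tilde w_l\ne0$.

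Theorem \ref{thm:main} shows that $f_j$ is affine for $j\notin\{i,l\}$, and also for $j\in\{i,l\}$ when $i\ne l$. If $i=l$, use the direction $\tilde v$ above in \eqref{eq:basic}. The vector $a$ is constant with $a_i=0$, so $a\in\G(X)$. Hence $\tilde w^\top f(x)$ is affine, and so is $f_i$.
\end{proof}

The Tukey-$h$ form can therefore be dropped from the model of Mondal and Genton (2023) without losing any of the latent parameters.

\begin{corollary}
Let $p\geq2$ and $Y=T(X)$, where $X\sim\mathcal{SN}_p(0,\bar\Psi,\eta)$, $\bar\Psi$ is a nonsingular correlation matrix, and the $T_j$ are arbitrary strictly increasing maps. If no coordinate of $Y$ is independent of all the others, then the law of $Y$ determines $\bar\Psi$ and $\eta$, and determines each $T_j$ outside a countable set.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:one}, the latent vector of any other representation has the law of $\mu+DX$, with $D$ positive diagonal. This law is $\mathcal{SN}_p(\mu,D\bar\Psi D,D\eta)$. Skew-normal parameters are determined by the first three cumulants, since the third is a fixed nonzero multiple of $\eta^{\otimes3}$. The location must be zero and the scale matrix must have unit diagonal, so $\mu=0$ and $D$ is the identity.
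\end{proof}

\subsection{Sharpness of the Conditions}

\begin{itemize}
\item \emph{The bound $k\le p-1$.} Every positive $C^1$ density satisfies \eqref{eq:pn} with $k=p$. No transformation is identifiable in that case.
\item \emph{Independent coordinates.} Let $X_1$ be independent of a normal vector $(X_2,\ldots,X_p)$. Every smooth diffeomorphism of the first coordinate preserves the property $k(X)\le1$. So the condition in Theorem \ref{thm:one} cannot be dropped.
\item \emph{The fourth product, and the assumption that $X$ is proper.} Let $Z,N_1,N_2$ be independent standard normal variables, and let $g$ be a smooth increasing diffeomorphism of $\R$ that is not affine. Put
\[
X=\{Z+N_1,\ g(Z)+N_2,\ Z\}^\top,\qquad \tilde X=\{X_1,\ X_2,\ g(X_3)\}^\top .
\]
Then $v=(1,0,0)^\top$ and $\tilde v=(0,1,0)^\top$ are Gaussian directions, with $w_3=\tilde w_3=-1$, yet $f_3=g$. So $w_j\tilde w_j$ cannot be added to the list in Theorem \ref{thm:main}. Both vectors can be written with two indices and neither has an independent coordinate, so Theorem \ref{thm:one} does not extend to $k=2$.
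\end{itemize}

\section{Inference for the $\mathcal{TPN}$ Distribution}

Equation \eqref{eq:basic} says that $\sum_ja_j\partial_j\ell$ is additive. This is a linear condition on the functions $a_j$, and its weak form involves only expectations. We use it to construct an estimator.

\subsection{A Rigidity Condition}

\begin{definition}[Rigid density]
A positive $C^\infty$ density is rigid if the following conditions hold.
\begin{enumerate}
\item[(R1)] For every $j$ and every value of $x_j$, the function $\partial_j\ell$ of the remaining coordinates is not constant on any nonempty open set.
\item[(R2)] If $\alpha_1,\ldots,\alpha_p$ are smooth and $\sum_j\alpha_j(x_j)\partial_j\ell(x)$ is additive on an open box, then $(\alpha_1,\ldots,\alpha_p)^\top$ is a constant vector in $\G(X)$.
\end{enumerate}
\end{definition}

The first condition below is a rank condition of the kind used in factor analysis (Anderson and Rubin, 1956). The second covers the skew-normal law in every dimension $p\ge2$.

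\begin{proposition}\label{prop:rigid}
The vector $X$ is proper and its density is rigid in each of the following cases.

(a) The representation \eqref{eq:pn} holds with $k=k(X)\ge1$ and $\pi$ real-analytic, $p\ge3k+1$, and any $k$ columns of $B$ are linearly independent.

(b) $X$ is skew-normal or extended skew-normal, its index involves at least two coordinates, and $X$ does not split into two independent subvectors.
\end{proposition}

\begin{proof}
In both cases $X$ is proper by Proposition \ref{prop:basic}(c). Write $P=\Omega^{-1}$ and $\ell_{il}=\partial_i\partial_l\ell$. Let $\alpha$ be as in (R2), and put $V=\sum_j\alpha_j\partial_j$. Additivity of $V\ell$ gives
\begin{equation}\label{eq:killing}
V\ell_{il}+(\alpha_i'+\alpha_l')\,\ell_{il}=0,\qquad i\ne l .
\end{equation}

(a) Let $b_j$ be column $j$ of $B$, let $s=Bx$, and let $H(s)$ be the Hessian of $\log\pi$. Then $\ell_{il}=b_i^\top H(s)b_l-P_{il}$. We use the following fact:
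\begin{equation}\label{eq:minimal}
\text{if $H(s)z$ is constant on a nonempty open set, then $z=0$.}
\end{equation}
Indeed, write $z=Bv$. By analyticity $\partial_v\ell$ is affine, so $v\in\G(X)=\ker B$.

If (R1) failed for $j$, then $b_j^\top H(s)b_l$ would be constant on an open set for all $l\ne j$. By \eqref{eq:minimal} we would have $b_j=0$, which is excluded.

For (R2), take disjoint sets $A_1,A_2,A_3$ of coordinates, of sizes $k+1,k,k$. There is a relation $\sum_{i\in A_1}\gamma_ib_i=0$ that is unique up to scale, and all its coefficients are nonzero. Multiply \eqref{eq:killing} by $\gamma_i$ and sum over $i\in A_1$. With $z=\sum_{i\in A_1}\gamma_i\alpha_i'(x_i)b_i$, we obtain
\[
z^\top H(s)b_l=\sum_{i\in A_1}\gamma_i(\alpha_i'+\alpha_l')P_{il},\qquad l\in A_2 .
\]
Varying the coordinates in $A_3$ moves $s$ over an open set and leaves $z$ and the right side fixed. So $z=0$ by \eqref{eq:minimal}. By uniqueness of the relation, the numbers $\alpha_i'(x_i)$, $i\in A_1$, are all equal, at every point of the box. Since $A_1$ is arbitrary, $\alpha_j=\kappa x_j+v_j$ with a common constant $\kappa$.

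Now use \eqref{eq:killing} for $i\in A_2$ and $l\in A_3$. It shows that
\[
2\kappa H(s)+\{(\kappa s+Bv)^\top\nabla\}H(s)=2\kappa H_0
\]
for a constant matrix $H_0$. This holds on an open set, and hence on $\R^k$. If $\kappa\ne0$, put $s_0=-Bv/\kappa$. For every vector $e$, the function $t^2\{H(s_0+te)-H_0\}$ has derivative zero and vanishes at $t=0$. Then $H\equiv H_0$, contradicting \eqref{eq:minimal}. So $\kappa=0$. By symmetry of third derivatives, $H(s)Bv$ is constant, and therefore $Bv=0$.

(b) Here $\ell_{il}=b_ib_l\zeta''(s)-P_{il}$, where $\zeta=\log\Phi$ and $s=b^\top x+b_0$. We may assume that $b_1b_2\ne0$. The graph whose edges are the pairs with $\ell_{il}\not\equiv0$ is connected, because $X$ does not split.

If $b_j\ne0$, then (R1) holds for $j$ because another coordinate enters $s$ and $\zeta'$ is not affine on any interval. If $b_j=0$, it holds because $P_{jl}\ne0$ for some $l\ne j$.

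For (R2), put $E(s)=\zeta''(s)-P_{12}/(b_1b_2)$ and $m=Vs=\sum_jb_j\alpha_j$. On the dense open set where $E\ne0$, equation \eqref{eq:killing} reads $V\log|E|+\alpha_1'+\alpha_2'=0$. Applying $\partial_1\partial_2$ shows that $(\log|E|)''$ satisfies the same equation \eqref{eq:killing} as $E$. Their ratio is therefore annihilated by $V$:
\[
m\,\frac{\mathrm d}{\mathrm ds}\left\{\frac{(\log|E|)''}{E}\right\}=0 .
\]
If $m\not\equiv0$, analyticity gives $EE''-(E')^2=\kappa E^3$ on $\R$ for a constant $\kappa$. By the expansion of the Mills ratio, $\zeta''$ tends to $0$ at $+\infty$ and to $-1$ at $-\infty$, while its first two derivatives tend to $0$ at both ends. At one end $E$ has a nonzero limit, so $\kappa=0$. Then $E$ is a bounded exponential function and so is constant, which is false.

Hence $m\equiv0$, and $\alpha_j$ is constant whenever $b_j\ne0$. Equation \eqref{eq:killing} reduces to $(\alpha_i'+\alpha_l')\ell_{il}=0$. By connectedness every $\alpha_j$ is constant, and $b^\top\alpha=0$ gives $\alpha\in\G(X)$.
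\end{proof}

\subsection{Estimation From Ranks}

We observe $n$ independent copies of $Y=T(X)$, where $X$ is proper and has a rigid density. Let $C$ be the copula and $c$ its density. Let $C_n$ be the empirical distribution function of the rank vectors divided by $n+1$. The ranks do not depend on $T$. Since a copula is Lipschitz, the usual bounds for empirical distribution functions give
\[
e_n=\|C_n-C\|_\infty=O_P(n^{-1/2}).
\]

Fix an interval $I=(\epsilon,1-\epsilon)$ with $0<\epsilon<1/2$, a probability density $\chi\in C_c^\infty(I)$, and an integer $L\ge2$. Let $r_j=F_j'\circ F_j^{-1}$. We fix the location and scale of $X_j$ by
\[
F_j^{-1}(1/2)=0,\qquad \int\chi\, r_j=1 .
\]
For $s\ge0$, write $\|\cdot\|_s$ for the norm of the Sobolev space $H^s(I)$ and $\|\cdot\|_{-s}$ for the norm of the dual of $H_0^s(I)$. Let $\mathcal H$ be the Hilbert tensor product of $p$ copies of $H_0^2(I)$, with functions extended by zero outside $I^p$.

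For $a=(a_j)$ and $d=(d_j)$ in $H^L(I)^p$, define
\[
\Delta_n(a,d)=\sup_{\|g\|_{\mathcal H}\le1}\left|\int\sum_j\big\{a_j(u_j)\,\partial_jg(u)+d_j(u_j)\,g(u)\big\}\dd C_n(u)\right| .
\]
Define $\Delta(a,d)$ in the same way with $C$ in place of $C_n$. This is a kernel Stein discrepancy (Chwialkowski et al., 2016; Liu et al., 2016), used here to search for a Stein identity that the data satisfy. For $z\in\R^p$, put
\begin{equation}\label{eq:ridge}
z^\top M_nz=\min\left\{\Delta_n(a,d)^2+\frac1n\|(a,d)\|_L^2\ :\ \int\chi\, a_j=z_j,\ j=1,\ldots,p\right\}.
\end{equation}
The term $\Delta_n^2$ is a quadratic form in the values of $a$ and $d$ at the ranks. So \eqref{eq:ridge} is a ridge regression that reduces to a linear system of size $O(np)$. Its minimizer is linear in $z$, and its value defines a symmetric $p\times p$ matrix $M_n$.

Let $\widehat\G$ be the span of the eigenvectors of $M_n$ with eigenvalue at most $n^{-1/2}$. Let $\widehat\Pi$ and $\Pi$ be the orthogonal projections on $\widehat\G$ and $\G(X)$. The index space $\G(X)^\perp$ is estimated by $\widehat\G^\perp$. To estimate the $j$th latent quantile function, take $z$ to be column $j$ of $\widehat\Pi$, let $\hat a$ be the first component of the corresponding minimizer, and put
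\[
\widehat Q_j(u)=\int_{1/2}^u\frac{z_j}{\hat a_j(t)}\dd t .
\]
If $\hat a_j$ has a zero, define $\widehat Q_j$ arbitrarily. Composing $\widehat Q_j$ with the empirical distribution function of $Y_j$ estimates $T_j^{-1}$.

\subsection{Rates of Convergence}

Let $\mathcal A=\{(v_jr_j)_{j\le p}:v\in\G(X)\}$. On the copula scale, \eqref{eq:basic} shows that each element of $\mathcal A$ satisfies $\Delta(a,d)=0$ for a smooth $d$ that is linear in $v$. The next result is a quantitative converse. Below, $A$ denotes constants that depend only on the law of $X$ and on $I$, $\chi$ and $L$.

\begin{proposition}\label{prop:stable}
For all $a,d\in H^L(I)^p$, we have $\ \inf_{a^0\in\mathcal A}\|a-a^0\|_{-2}\le A\,\Delta(a,d)$.
\end{proposition}

\begin{proof}
The function $\lambda=\log c$ is smooth on the closed cube $\bar I^p$. It differs from $\ell\{F_1^{-1}(u_1),\ldots,F_p^{-1}(u_p)\}$ by an additive function. Hence (R1) holds for $\lambda$. By (R2), a smooth $a$ makes $\sum_ja_j\partial_j\lambda$ additive on $I^p$ exactly when $a\in\mathcal A$.

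Define the seminorm
\[
\rho(a)=\sup_\Xi\Big|\int\Xi\sum_ja_j\partial_j\lambda\dd u\Big| ,
\]
where $\Xi\in C_c^\infty(I^p)$ has $\|\Xi\|_{\mathcal H}\le1$ and all its univariate margins vanish. This seminorm is continuous for $\|\cdot\|_{-2}$ and vanishes on $\mathcal A$. Take $g=\Xi/c$ in the definition of $\Delta$ and integrate by parts. The additive terms drop out, so $\rho(a)\le A\Delta(a,d)$.

Fix $t\in\bar I$. By (R1), there is $\theta\in C_c^\infty(I^{p-1})$ with $\int\theta=0$ such that
\[
\kappa(u_1)=\int\theta(u')\,\partial_1\lambda(u_1,u')\dd u'
\]
is nonzero at $t$. For $\Xi=\psi(u_1)\theta(u')$ with $\int\psi=0$, all margins vanish, and
\begin{equation}\label{eq:test}
\int\Xi\sum_ja_j\partial_j\lambda\dd u=\int\psi\,(\kappa a_1+R)\dd u_1,
\qquad R(u_1)=\sum_{l>1}\int\theta\,a_l\,\partial_l\lambda\dd u' .
\end{equation}
The function $R$ is smooth, and $\sup|R|\le A\|a\|_{-3}$. For a general $\psi\in C_c^\infty(I)$, apply \eqref{eq:test} to $\psi-(\int\psi)\chi$. This gives $\|\kappa a_1\|_{-2}\le A\{\rho(a)+\|a\|_{-3}\}$. Finitely many such functions $\kappa$ have no common zero on $\bar I$, and the same argument applies to every coordinate. Thus
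\begin{equation}\label{eq:apriori}
\|a\|_{-2}\le A\{\rho(a)+\|a\|_{-3}\}.
\end{equation}

We remove the last term by the standard compactness argument for elliptic estimates. If the proposition were false, there would be a sequence $a^{(m)}$, bounded for $\|\cdot\|_{-2}$ and at distance one from $\mathcal A$, with $\rho(a^{(m)})\to0$. By Rellich's theorem, a subsequence converges for $\|\cdot\|_{-3}$. By \eqref{eq:apriori} it also converges for $\|\cdot\|_{-2}$. Its limit $a$ is at distance one from $\mathcal A$ and has $\rho(a)=0$.

By \eqref{eq:test}, each $\kappa a_1+R$ is constant, so $a_1$ is smooth, and likewise every $a_j$ is smooth. Testing against $\Xi=\partial_i\partial_l\Xi_0$ with $i\ne l$ shows that $\sum_ja_j\partial_j\lambda$ is additive. Hence $a\in\mathcal A$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $X$ be proper with a rigid density, and let the $T_j$ be arbitrary strictly increasing maps. Then $\mathbb P\{\dim\widehat\G=p-k(X)\}\to1$, and
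\[
\|\widehat\Pi-\Pi\|=O_P(n^{-1/2}),\qquad
\sup_{u\in I}|\widehat Q_j(u)-F_j^{-1}(u)|=O_P\big(n^{-1/2+3/(2L+4)}\big).
\]
\end{theorem}

\begin{proof}
For $g\in C_c^\infty(I^p)$, let $G=\sum_j(a_j\partial_jg+d_jg)$. Integrating by parts once in each coordinate gives
\[
\Big|\int G\dd(C_n-C)\Big|\le e_n\int|\partial_1\cdots\partial_pG|\dd u\le Ae_n\|(a,d)\|_L\,\|g\|_{\mathcal H}.
\]
Such functions $g$ are dense in $\mathcal H$, so
\begin{equation}\label{eq:emp}
|\Delta_n(a,d)-\Delta(a,d)|\le Ae_n\|(a,d)\|_L .
\end{equation}

For $z\in\G(X)$, the choice $a_j=z_jr_j$ satisfies the constraint in \eqref{eq:ridge} and has $\Delta(a,d)=0$ for a suitable $d$. By \eqref{eq:emp},
\begin{equation}\label{eq:upper}
z^\top M_nz\le A(e_n^2+n^{-1})|z|^2,\qquad z\in\G(X).
\end{equation}
For arbitrary $z$, let $(\hat a,\hat d)$ be the minimizer in \eqref{eq:ridge}. By Proposition \ref{prop:stable} and \eqref{eq:emp}, there is $v\in\G(X)$ with
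\begin{equation}\label{eq:lower}
|z-v|^2\le A\sum_j\|\hat a_j-v_jr_j\|_{-2}^2\le A(1+ne_n^2)\,z^\top M_nz .
\end{equation}
The first inequality holds because $z_j-v_j=\int\chi(\hat a_j-v_jr_j)$.

Recall that $ne_n^2=O_P(1)$. By \eqref{eq:upper} and the min-max principle, the $p-k(X)$ smallest eigenvalues of $M_n$ are $O_P(n^{-1})$. By \eqref{eq:lower} applied on $\G(X)^\perp$, the reciprocals of the other eigenvalues are $O_P(1)$. So $\widehat\G$ has the correct dimension with probability tending to one. On that event, $z^\top M_nz=O_P(n^{-1})$ uniformly over unit vectors $z\in\widehat\G$. By \eqref{eq:lower}, these vectors are within $O_P(n^{-1/2})$ of $\G(X)$, which proves the bound on $\widehat\Pi-\Pi$.

Finally, let $z$ be column $j$ of $\widehat\Pi$. Then $z_j$ converges in probability to $\Pi_{jj}$, which is positive because $X$ is proper. From \eqref{eq:ridge} and \eqref{eq:lower}, the function $b=\hat a_j-z_jr_j$ satisfies $\|b\|_L=O_P(1)$ and $\|b\|_{-2}=O_P(n^{-1/2})$. Sobolev embedding and interpolation give
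\[
\sup_I|b|\le A\|b\|_1\le A\|b\|_{-2}^{(L-1)/(L+2)}\|b\|_L^{3/(L+2)}=O_P\big(n^{-1/2+3/(2L+4)}\big).
\]
The function $r_j$ is bounded away from zero on $I$, and $F_j^{-1}(u)=\int_{1/2}^u\mathrm dt/r_j(t)$. The last claim follows.
\end{proof}

The exponents in Theorem \ref{thm:rate} do not depend on $p$ or $k$, although $\pi$ is an unknown function of $k$ variables. The second exponent can be brought arbitrarily close to $-1/2$ by increasing $L$.

\section{Discussion}

We have shown that a perturbation of the normal density and a transformation of the margins leave distinguishable traces in a multivariate distribution, provided that one direction involving all coordinates is unperturbed. This supports models of the skew-normal-Tukey-$h$ type in a strong sense: their latent skewness is a feature of the copula and keeps its meaning when the Tukey-$h$ form is wrong. Under the rigidity condition, the direction of selection can be estimated at the parametric rate without specifying either mechanism.

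The results have limits. The latent density is assumed positive and $C^1$, which excludes hard truncation on the observed coordinates. Theorem \ref{thm:rate} needs more than identifiability does. We verified its condition for the skew-normal laws in Proposition \ref{prop:rigid}(b) and for general-position perturbations with $p\ge3k+1$, and we do not know the rate for every proper law. The rates hold at a fixed distribution and are not claimed to be uniform near normality, where even the parametric skew-normal model is singular (Hallin and Ley, 2012; Amengual et al., 2022). The finite-sample behavior of the estimator has not been studied.

The proof uses the normal kernel through \eqref{eq:shift}. For elliptical kernels, and in particular for the skew-$t$ distribution, the relevant symmetries are rotations, which do not act on each coordinate separately. Whether the separation theorem holds for skew-elliptical laws with an unknown generator is a question that we leave open.

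\section*{References}
{\footnotesize
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Achard, S. and Jutten, C. (2005). Identifiability of post-nonlinear mixtures. \emph{IEEE Signal Processing Letters} 12, 423--426.
\item Amengual, D., Bei, X. and Sentana, E. (2022). Normal but skewed? \emph{Journal of Applied Econometrics} 37, 1295--1313.
\item Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. \emph{Proceedings of the Third Berkeley Symposium} 5, 111--150.
\item Arellano-Valle, R. B. and Azzalini, A. (2006). On the unification of families of skew-normal distributions. \emph{Scandinavian Journal of Statistics} 33, 561--574.
\item Azzalini, A. and Dalla Valle, A. (1996). The multivariate skew-normal distribution. \emph{Biometrika} 83, 715--726.
\item Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V. and M\"uller, K.-R. (2006). In search of non-Gaussian components of a high-dimensional distribution. \emph{Journal of Machine Learning Research} 7, 247--282.
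\item Chwialkowski, K., Strathmann, H. and Gretton, A. (2016). A kernel test of goodness of fit. \emph{International Conference on Machine Learning}.
\item Ferreira, J. T. A. S. and Steel, M. F. J. (2006). A constructive representation of univariate skewed distributions. \emph{Journal of the American Statistical Association} 101, 823--829.
\item Field, C. and Genton, M. G. (2006). The multivariate $g$-and-$h$ distribution. \emph{Technometrics} 48, 104--111.
\item Genton, M. G. and Loperfido, N. (2005). Generalized skew-elliptical distributions and their quadratic forms. \emph{Annals of the Institute of Statistical Mathematics} 57, 389--401.
\item Hallin, M. and Ley, C. (2012). Skew-symmetric distributions and Fisher information: a tale of two densities. \emph{Bernoulli} 18, 747--763.
\item Horowitz, J. L. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. \emph{Econometrica} 64, 103--137.
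\item Jones, M. C. (2015). On families of distributions with shape parameters. \emph{International Statistical Review} 83, 175--192.
\item Jones, M. C. and Pewsey, A. (2009). Sinh-arcsinh distributions. \emph{Biometrika} 96, 761--780.
\item Klaassen, C. A. J. and Wellner, J. A. (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. \emph{Bernoulli} 3, 55--77.
\item Levi-Civita, T. (1913). Sulle funzioni che ammettono una formula d'addizione del tipo $f(x+y)=\sum X_i(x)Y_i(y)$. \emph{Rendiconti della Reale Accademia dei Lincei} 22, 181--183.
\item Ley, C. and Paindaveine, D. (2010). Multivariate skewing mechanisms: a unified perspective based on the transformation approach. \emph{Statistics and Probability Letters} 80, 1685--1694.
\item Liu, H., Lafferty, J. and Wasserman, L. (2009). The nonparanormal: semiparametric estimation of high dimensional undirected graphs. \emph{Journal of Machine Learning Research} 10, 2295--2328.
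\item Liu, Q., Lee, J. and Jordan, M. (2016). A kernelized Stein discrepancy for goodness-of-fit tests. \emph{International Conference on Machine Learning}.
\item Lyu, Q. and Fu, X. (2022). Provable subspace identification under post-nonlinear mixtures. \emph{Advances in Neural Information Processing Systems} 35.
\item Mondal, S. and Genton, M. G. (2023). A multivariate skew-normal-Tukey-$h$ distribution. arXiv:2310.11779.
\item Smith, M. S., Gan, Q. and Kohn, R. J. (2012). Modelling dependence using skew $t$ copulas: Bayesian inference and applications. \emph{Journal of Applied Econometrics} 27, 500--522.
\item Taleb, A. and Jutten, C. (1999). Source separation in post-nonlinear mixtures. \emph{IEEE Transactions on Signal Processing} 47, 2807--2820.
\item Theis, F. J., Kawanabe, M. and M\"uller, K.-R. (2011). Uniqueness of non-Gaussianity-based dimension reduction. \emph{IEEE Transactions on Signal Processing} 59, 4478--4482.
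\item Wang, K., Arellano-Valle, R. B., Azzalini, A. and Genton, M. G. (2023). On the non-identifiability of unified skew-normal distributions. arXiv:2304.10445.
\item Wei, Z., Kim, S., Choi, B. and Kim, D. (2019). Multivariate skew normal copula for asymmetric dependence: estimation and application. \emph{International Journal of Information Technology and Decision Making} 18, 365--387.
\item Zhang, K. and Hyv\"arinen, A. (2009). On the identifiability of the post-nonlinear causal model. \emph{Conference on Uncertainty in Artificial Intelligence}.
\end{list}}

\end{document}
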